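# On the Collapse of Cascade-Correlation Networks for Structures to a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Cascade-Correlation adds hidden units until a task is solved. We ask for which tree automata the added units are of any use. Call an automaton primitive if any two of its states, fed into the leaves of a suitable tree, produce all its states. Every two-state automaton is primitive. We show that a cascade of any size simulates a primitive automaton if and only if a network with one recursive neuron does, and we give a decidable criterion for when this happens. The cascade may mix step, sigmoid and rectified units, use exact real arithmetic, and change its weights with the height of the input. In particular, no cascade can follow left/right pointers down a binary tree. We also show that one sigmoid neuron simulates automata which no cascade of step units can, and that cascades test a regular property of the frontier of a tree exactly when the property is star-free.*

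**Keywords**—Neural networks for structures, Cascade-Correlation, Neural trees, Tree automata, O-minimality.

## 1. INTRODUCTION

Sperduti (1997) proved that Elman-style networks for structures simulate every frontier-to-root tree automaton (FRA), that Cascade-Correlation networks do not, and that every neural tree (NT) can be implemented as a cascade. His negative result is inherited from sequences, where cascades are unable to sustain certain oscillations (Giles et al., 1995; Kremer, 1996; see also Ring, 1998).

Much more is now known about sequences. With positive recurrent weights, sign and tanh cascades recognize the same regular languages, namely the star-free ones (Knorozova & Ronca, 2024a). If the language has a neutral letter, each tanh unit can moreover be replaced by a three-state automaton (Knorozova & Ronca, 2024b). For trees, later work has bounded the size of fully connected implementations of FRAs (Gori et al., 1999) and has shown that growing cascades with multiplicative neurons approximate every measurable function in probability (Hammer et al., 2005). Cascades of finite tree automata have been studied algebraically (Ricci, 1973; Bojańczyk et al., 2012; Bojańczyk & Michalewski, 2017), but that theory does not cover units with real states. As far as we know, there is no exact criterion for a neural cascade to simulate a branching automaton, even one with two states.

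In this paper we ask when the inclusions "one neuron ⊆ NTs ⊆ cascades" can be reversed, that is, when growing the network gains nothing. We obtain three results.

1. A cascade simulates a *primitive* FRA exactly when the FRA is *additive*, and then one recursive neuron with a suitable activation is enough (Theorem 5.1). For two states a step or sigmoid neuron suffices. Thus a cascade evaluates Boolean formulas over a set of gates exactly when these are threshold gates with a common weight vector.
2. For every $m\ge3$, one sigmoid neuron with positive weights simulates an FRA which no cascade of units with fewer than $m$ output values can simulate (Theorem 6.3). Hence the equivalence of the two activations and the three-state bound both fail on trees.
3. A cascade decides whether the frontier of a binary tree belongs to a given regular language exactly when that language is star-free (Theorem 7.1).

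The impossibility proofs assume neither continuity nor a classification margin.

Section 2 recalls the notions we need, and Sections 3 and 4 define the networks and the automata. The three results are proved in Sections 5, 6 and 7. Section 8 concludes.

## 2. PRELIMINARIES

Trees are finite and ordered, with labels in a finite ranked alphabet $\Sigma$. The symbol $a$ has rank $n_a$, and $n\ge 1$ bounds the ranks. A *context* is a tree in which some leaves are replaced by variables, each occurring once. A bare variable is a context, and so is an ordinary tree. If $\psi$ has one variable, $\psi C$ is the result of substituting $C$ for it.

Fix an *o-minimal* expansion of the real field, i.e., one in which every definable subset of $\mathbb R$ is a finite union of points and intervals. *Definable* means first-order definable with parameters. The field with exponentiation is o-minimal (Wilkie, 1996). It defines the step, logistic, tanh and rectifier functions, and every feedforward network built from them.

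Each argument below involves finitely many definable maps, so we may take the language to be finite. Let $M$ be the ultrapower of this structure by a nonprincipal ultrafilter on $\mathbb N$. It is an ordered field satisfying the same first-order sentences as $\mathbb R$, and it is again o-minimal. We use three standard facts (Knight et al., 1986; van den Dries, 1998; Chang & Keisler, 1990).

**Cell decomposition:** for a definable $S\subseteq M^{i-1}\times M$, membership of $(u,v)$ in $S$ is determined by finitely many definable conditions on $u$ and by the signs of $v-\xi(u)$ for finitely many definable functions $\xi$.

**Uniform finiteness:** if $\delta$ is a definable map from $M^{i-1}\times M$ to a finite set, the number of times $\delta(u,v)$ changes as $v$ increases is bounded independently of $u$.

**Saturation:** a countable family of definable subsets of $M^i$ has a common point if every finite subfamily has one.

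## 3. CASCADE NETWORKS FOR STRUCTURES

A *cascade* with $k$ units assigns to the tree $t=a(t_1,\dots,t_{n_a})$ the vector $o(t)\in\mathbb R^k$ given by

$$o_i(t)=\sigma_i\Big(\sum_{j=1}^{n_a}w_{ij}\,o_i(t_j)+\beta_{i,a}\big(o_{<i}(t_1),\dots,o_{<i}(t_{n_a})\big)\Big).\tag{1}$$

Here $o_{<i}$ lists the first $i-1$ outputs, each $\sigma_i$ is definable and nondecreasing, and each $\beta_{i,a}$ is an arbitrary definable function. The tree is accepted if $o(t)$ lies in a given definable set.

The outputs of earlier units at the current node can be absorbed into $\beta_{i,a}$. Hence eqn (1) includes the Cascade-Correlation networks of Sperduti (1997, eqn (5)) and, by his Theorem 7.3, the NTs. When we construct networks in his format, labels are one-hot encoded, so that a bias may be any function of the label.

An *architecture* is a family of cascades with fixed $k$ whose activations, weights, maps $\beta_{i,a}$ and accepting set depend definably on a parameter vector $\pi\in\mathbb R^d$.

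## 4. PRIMITIVE AND ADDITIVE TREE AUTOMATA

An FRA $A=(Q,F,\{f_a\})$ has transition functions $f_a:Q^{n_a}\to Q$, which are constants for leaf symbols. It accepts $t$ if the state $h(t)$ at the root belongs to $F$. We assume that every state is reached by some tree. A context $C$ with $m$ variables defines a map $C^A:Q^m\to Q$, and we drop the superscript when no confusion can arise. By reachability, fixing some arguments of such a map gives the map of another context.

A *congruence* is an equivalence on $Q$ preserved by all one-variable contexts. The FRA is *minimal* if, for any two states, some one-variable context sends exactly one of them into $F$.

A cascade *simulates* $A$ if it accepts the same trees. An architecture *simulates $A$ at every height* if, for every $H$, some value of $\pi$ makes it agree with $A$ on all trees of height at most $H$.

### 4.1. Primitive Automata

We call $A$ *primitive* if $\#Q\ge2$ and, for all distinct states $p,q$, some context $C$ satisfies

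$$C^A(\{p,q\}^m)=Q.\tag{2}$$

Every two-state FRA is primitive. So is every functionally complete FRA with at least two states: take a term satisfying eqn (2) and give each occurrence of a variable its own name.

A primitive FRA has no congruences except equality and the total relation. Indeed, if $p$ and $q$ are congruent, changing one argument of $C$ at a time shows that all states are congruent. In particular, a primitive FRA with $\emptyset\ne F\ne Q$ is minimal.

### 4.2. Additive Automata

We call $A$ *additive* if there are an injection $e:Q\to\mathbb R$ and weights $w_1,\dots,w_n$ such that, for every symbol $a$ and all $\mathbf r,\mathbf r'\in Q^{n_a}$,

$$e(f_a(\mathbf r))>e(f_a(\mathbf r'))\quad\Longrightarrow\quad\sum_j w_j\,e(r_j)>\sum_j w_j\,e(r'_j).\tag{3}$$

This is an additive representation of the kind used in conjoint measurement (Luce & Tukey, 1964), with one scale for all arguments and for the result. Additivity of a given FRA is a sentence about the ordered field of reals, so it is decidable (Tarski, 1951). For the same reason, it suffices to find $e$ and the weights in $M$.

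## 5. COMPUTATIONAL POWER ON PRIMITIVE AUTOMATA

THEOREM 5.1. *For a primitive FRA $A$ with $\emptyset\ne F\ne Q$, the following are equivalent:*

(a) *some cascade simulates $A$;*

(b) *some architecture simulates $A$ at every height;*

(c) *$A$ is additive;*

(d) *$A$ is simulated by a cascade consisting of one recursive neuron, preceded by one unit which reads only the label.*

Call $A$ *decodable* if there are an architecture and a definable map $\delta$ into $Q$ such that, for every $H$, some $\pi$ gives $\delta(o(t),\pi)=h(t)$ on all trees of height at most $H$. We derive Theorem 5.1 from the following statement.

THEOREM 5.2. *Every decodable primitive FRA is additive.*

*Proof of Theorem 5.1.* Clearly (d) implies (a), and (a) implies (b).

A minimal FRA which satisfies (b) is decodable. To see this, choose finitely many one-variable contexts $\psi$ which distinguish all states. Whether the network accepts $\psi t$ is a definable condition on $(o(t),\pi)$, and the height of $\psi t$ exceeds that of $t$ by a bounded amount. So Theorem 5.2 shows that (b) implies (c).

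Assume (c). By eqn (3), $e(f_a(\mathbf r))=g_a(\sum_jw_je(r_j))$ for a nondecreasing $g_a$ defined on the finite set of these sums. Identify the symbols with distinct integers, and let $T/2$ exceed the absolute values of all the sums and of all values of $e$. The map $aT+z\mapsto aT+g_a(z)$ is nondecreasing on its finite domain, so it extends to a nondecreasing piecewise linear $\sigma$. Put

$$o_1(t)=aT,\qquad o_2(t)=\sigma\Big(aT+\sum_jw_j\big(o_2(t_j)-o_1(t_j)\big)\Big).$$

By induction $o_2(t)-o_1(t)=e(h(t))$, which gives (d). □

For the rest of this section, $A$ is decodable and primitive. The sequence of parameter vectors for $H=1,2,\dots$ is a point of $M^d$. It defines one cascade over $M$, with a definable decoder that is correct on every tree. We work with this cascade.

### 5.1. Isolating a Neuron

Call a one-variable context *positive* if, for every unit $i$, the product of the weights $w_{ij}$ along the path from the root to the variable is nonnegative. The square of any one-variable context is positive. Our first lemma is a margin-free form of the known limitation on sequences. Its proof uses a comparison argument familiar from difference equations (cf. Boshernitzan, 1984).

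LEMMA 5.3. *If $\psi$ is positive, then $r,\psi(r),\psi^2(r),\dots$ is eventually constant for every state $r$.*

*Proof.* The context acts on $M^k$ by a definable map $G$. Its component $G_i$ depends only on the first $i$ coordinates and is nondecreasing in the $i$th. Take $t$ with $h(t)=r$. We show by induction on $i$ that every definable condition on $o_{\le i}(\psi^mt)$ has an eventually constant truth value. The case $i=0$ is trivial, and the case $i=k$, applied to the decoder, proves the lemma.

Write $o_{\le i}(\psi^mt)=(u_m,v_m)$ with $v_m\in M$. By cell decomposition, it suffices to show that $d_m=v_m-\xi(u_m)$ has eventually constant sign for each definable $\xi$. Since $u_{m+1}$ is a fixed definable function of $u_m$, the sign of $G_i(u_m,\xi(u_m))-\xi(u_{m+1})$ is eventually constant. For large $m$, monotonicity gives the following.

- If this sign is positive, $d_m\ge0$ implies $d_{m+1}>0$.
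- If it is negative, $d_m\le0$ implies $d_{m+1}<0$.
- If it is zero, each of the conditions $d_m\ge0$ and $d_m\le0$ persists once it holds.

In each case the sign of $d_m$ stabilizes. □

For finite components, the next step would be to take two trees which the earlier units confuse and place them at the leaves of a context (cf. Bojańczyk et al., 2012). With real outputs there may be no such trees. Saturation supplies substitutes for them.

A *probe* is a context with variables among $y_1,y_2,\dots$. Probes are *disjoint* if they share no variable.

LEMMA 5.4. *There are distinct states $p,q$, a nondecreasing $\sigma:M\to M$, weights $w_1,\dots,w_n\in M$ and an integer $K$ with the following property. Each probe $X$ has a value $X[s]\in M$ for every assignment $s$ of $p$ or $q$ to its variables, and:*

(i) *if $X=a(X_1,\dots,X_{n_a})$, then $X[s]=\sigma(\sum_jw_jX_j[s]+b_X)$, where $b_X$ does not depend on $s$;*

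(ii) *$X^A(s)=\chi_X(X[s])$ for a map $\chi_X:M\to Q$ which changes value at most $K$ times.*

*Proof.* Let $i$ be least such that some definable $\delta:M^i\to Q$ satisfies $\delta(o_{\le i}(t))=h(t)$ for all trees. Then $i\ge1$. Put $Y_r=\{o_{\le i}(t):h(t)=r\}$. There are $p\neq q$ such that no definable set separates the projections of $Y_p$ and $Y_q$ to $M^{i-1}$. Otherwise the pairwise separators would combine into a decoder on $M^{i-1}$.

Consequently, if $D\supseteq Y_p$ and $D'\supseteq Y_q$ are definable, their projections meet. In other words, the set

$$\{(u,v,v'):(u,v)\in D,\ (u,v')\in D'\}\tag{4}$$

is nonempty. The sets of this form are closed under finite intersections.

Let $P_1\subset M$ be a countable set containing the parameters of the cascade and of $\delta$, and the coordinates of all vectors $o(t)$. Given $P_j$, use saturation to choose $(u_j,v_j,v'_j)$ in all the sets (4) for which $D$ and $D'$ are definable over $P_j$. Add its coordinates to $P_j$ to obtain $P_{j+1}$. Put $\zeta_j(p)=(u_j,v_j)$ and $\zeta_j(q)=(u_j,v'_j)$. Thus, for $r\in\{p,q\}$, the point $\zeta_j(r)$ lies in every $P_j$-definable superset of $Y_r$.

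A probe $X$ with variables among $y_1,\dots,y_m$ acts on the outputs of the first $i$ units by a $P_1$-definable map $G_X$. For fixed $s$, the equation

$$\delta(G_X(z_1,\dots,z_m))=X^A(s)$$

holds whenever $z_j\in Y_{s_j}$ for all $j$. Replace $z_1$ by $\zeta_1(s_1)$, then $z_2$ by $\zeta_2(s_2)$, and so on. At step $j$, for any choice of the later arguments in their sets $Y_{s_l}$, the solutions $z_j$ form a $P_j$-definable superset of $Y_{s_j}$. Hence the equation survives every replacement.

Let $X[s]$ be the last coordinate of $G_X(\zeta_1(s_1),\dots,\zeta_m(s_m))$. The first $i-1$ coordinates do not depend on $s$. Property (i) is therefore eqn (1) for unit $i$, and (ii) follows from uniform finiteness applied to $\delta$. □

We call $X[s]$ a *point* of $X$ and $X^A(s)$ its *colour*. By (ii), equal points have equal colours. The *alternation* of $X$ is the number of colour changes when its points are read in increasing order. It is at most $K$, and it bounds the number of colour changes along any weakly monotone sequence of points of $X$.

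By (i), the value of a probe is a monotone function of the value of any subprobe, when the remaining variables are held fixed. The *direction* of this dependence is the sign of the product of the weights on the connecting path. If that product is zero, the function is constant.

### 5.2. Two-valued Tests

The next lemma adapts the minimal sets of Hobby and McKenzie (1988) to contexts.

LEMMA 5.5. *There is a two-element set $U\subseteq Q$ such that any two states are separated by a one-variable context with image $U$.*

*Proof.* Choose a nonconstant one-variable context $\psi$ whose image $U$ is as small as possible. Let $\varphi$ range over all one-variable contexts. The relation "$\psi\varphi(r)=\psi\varphi(r')$ for all $\varphi$" is a congruence and is not total, so it is equality. Hence some $\psi\varphi$ is nonconstant on $U$. By minimality it permutes $U$, and a power $\varepsilon$ of it maps $Q$ onto $U$ and fixes $U$ pointwise.

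By minimality again, each $\varepsilon\varphi$ is constant on $U$ or permutes $U$. These permutations form a group. Lemma 5.3, applied to squares, shows that every element has order at most two, so the group is abelian.

Let $E$ be a non-total equivalence on $U$ preserved by this group. The relation "$\varepsilon\varphi(r)\,E\,\varepsilon\varphi(r')$ for all $\varphi$" is a congruence whose restriction to $U$ is $E$. Hence both this congruence and $E$ are equality. If $\#U>2$, we get a contradiction by taking for $E$ the orbits of a non-identity element or, if the group is trivial, any partition into two classes. So $\#U=2$. Taking $E$ to be equality shows that the contexts $\varepsilon\varphi$ separate the states. □

Write $U=\{0,1\}$, and call the one-variable contexts with image $U$ *tests*. A function $U^m\to U$ is *induced* if it is the restriction of some $C^A$.

### 5.3. Probes of Maximal Alternation

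A probe is *Boolean* if all its colours lie in $U$, and *full* if every state occurs as a colour. By Lemma 5.5 there are Boolean probes with both colours, and by primitivity there are full probes. In both cases the variables can be chosen freely.

The largest alternation of a Boolean probe in the variables $y_N,y_{N+1},\dots$ is a positive integer which does not increase with $N$. Discard finitely many variables so that it has reached its final value $\mu$. Call a Boolean probe of alternation $\mu$ *extremal*. Now no Boolean probe has alternation above $\mu$, and any finite set of probes is disjoint from some extremal probe.

Let $B(y,y')$ be a two-variable context and let $X,X'$ be disjoint probes. Consider the node of $B(X,X')$ at which the paths to $X$ and $X'$ part. There the argument of $\sigma$ has the form $z+z'+b$, where $z$ is the weighted value of the child containing $X$, $z'$ is that of the child containing $X'$, and $b$ is constant. Let $Z$ and $Z'$ be the finite sets of values taken by $z$ and $z'$.

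LEMMA 5.6. *If $B$ induces a nonconstant function of $y$ alone, and $X,X'$ are extremal, then $\operatorname{diam}Z'<\operatorname{diam}Z$. Consequently, there are no context $B(y,y')$ and tests $\psi,\psi'$ such that $\psi B$ induces a nonconstant function of $y$ alone and $\psi'B$ induces a nonconstant function of $y'$ alone.*

*Proof.* Since $z$ is monotone in the value of $X$, there are assignments to $X$ with alternating colours which give $z_0\le\dots\le z_\mu$. Let $c=\min Z'$ and $d=\max Z'$. If $d-c\ge\operatorname{diam}Z$, then

$$z_0+c\le z_1+c\le z_0+d\le z_1+d\le\dots\le z_\mu+d.$$

The value at the root is monotone in $z+z'$. So this is a monotone sequence of points of the Boolean probe $B(X,X')$ with $\mu+2$ colour changes, which is impossible.

For the second statement, $\psi B$ and $\psi'B$ give the same sets $Z$ and $Z'$. Each would have smaller diameter than the other. □

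LEMMA 5.7. *If some induced function depends on at least two variables, then one of the following holds, after possibly exchanging the names $0$ and $1$.*

(i) *In every Boolean probe, the points of colour $1$ lie above those of colour $0$.*

(ii) *In no Boolean probe does a point of colour $0$ lie between two points of colour $1$, and every induced function is constant or a conjunction of variables.*

*Proof.* Some induced function of two variables depends on both. Otherwise, for any induced function, whether flipping one variable changes the result would be unaffected by flipping another, and so would be the same throughout the cube. Two essential variables would then both be essential on every face they span, a contradiction.

Let $B(y,y')$ be any context inducing such a function, and let $X,X'$ be disjoint extremal probes. Both directions in $B$ are nonzero, because equal points have equal colours. Read the points of $X$ and of $X'$ in their respective directions and suppress repeated colours. This gives alternating words $\omega$ and $\omega'$ of length $\mu+1$. Choose one point for each letter. A monotone path in the grid of pairs of letters gives a nondecreasing sequence of points of $B(X,X')$, so it has at most $\mu$ colour changes.

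If $B$ induced exclusive or, or its complement, a path from corner to corner would have $2\mu$ changes. So $B$ takes one of its values at a single pair $(\alpha,\alpha')$.

The letter $\alpha'$ occurs only once in $\omega'$. Otherwise, traverse $\omega$ while staying at an occurrence of $\alpha'$, and pause at an occurrence of $\alpha$ to advance to the next $\alpha'$. This path has $\mu+2$ changes. Likewise, $\alpha$ occurs only once in $\omega$. Hence $\mu\le2$.

Suppose that $\mu=1$. Then $\alpha$ comes first in $\omega$ exactly when $\alpha'$ comes first in $\omega'$, since otherwise a path through $(\alpha,\alpha')$ has two changes. So whether two disjoint extremal probes have the same colour on top is determined by $B$ alone. Among three pairwise disjoint extremal probes two agree, and therefore all disjoint pairs agree. Any two extremal probes are disjoint from a third, so all of them agree. This is (i).

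Suppose that $\mu=2$. Then $\alpha$ is the middle letter of $\omega$ for every extremal $X$. Name this letter $1$. Every extremal probe has the word $010$, which proves the first assertion of (ii). Negation is not induced, since it would produce $101$. It follows that every $B$ as above has $\alpha=\alpha'=1$ and induces conjunction.

Thus every induced function is monotone and has no face on which it is the disjunction of two variables. Each of its maximal false points therefore has at most one zero coordinate. Such a function is constant or a conjunction of variables. □

### 5.4. Recovering the Weights

*Proof of Theorem 5.2.* Fix a context $C$ with $C^A(U^m)=Q$, and pairwise disjoint full probes $X_1,\dots,X_n$, indexed modulo $n$. There are three cases.

**Case 1: every induced function depends on at most one variable.** By Lemma 5.6, the functions induced by $\psi C$, for all tests $\psi$, depend on the same variable. Tests separate the states, so $C$ takes only two values on $U^m$, and $Q=U$. Each $f_a$ is then a constant, a variable $r_j$, or a negated variable $1-r_j$.

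Suppose that $f_a$ depends on position $j$, and let $l\le n_a$ be another position. Apply Lemma 5.6 with disjoint extremal probes in these positions, and again with the two probes exchanged. Adding the inequalities gives $|w_l|<|w_j|$.

Moreover, one symbol cannot copy position $j$ while another negates it. Composing the two through position $j$ would give a positive context which exchanges the states, contrary to Lemma 5.3.

Number the positions $\nu(j)=1,\dots,n$ in nondecreasing order of $|w_j|$. Give position $j$ the new weight $-2^{\nu(j)}$ if some symbol negates it, and $2^{\nu(j)}$ otherwise. For every nonconstant $f_a$, the essential position has the correct sign and outweighs all its other positions together. So eqn (3) holds with $e(0)=0$ and $e(1)=1$.

**Case 2: Lemma 5.7(i) holds.** For distinct states $r,r'$, fix a test $\psi$ which separates them. Take points of colours $r$ and $r'$ in any probe $X$. The order of their images in $\psi X$ is prescribed by (i), and the direction of $\psi$ does not depend on $X$. So the order of the two points depends only on $r$ and $r'$.

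Choose a point $e_l(r)$ of colour $r$ in $X_l$, and put $e=e_1+\dots+e_n$. Then $e$ is injective and orders the colours as they are ordered in every probe. Suppose that $e(f_a(\mathbf r))>e(f_a(\mathbf r'))$. Since $\sigma$ is nondecreasing, the probe $a(X_{1+l},\dots,X_{n_a+l})$ gives

$$\sum_jw_j\,e_{j+l}(r_j)>\sum_jw_j\,e_{j+l}(r'_j).$$

Summing over $l=1,\dots,n$ gives eqn (3).

**Case 3: Lemma 5.7(ii) holds.** For a test $\psi$, the context $\psi C$ induces the conjunction of a set $I_\psi$ of variables. These sets form a chain. Otherwise, keep one variable from each of $I_\psi\setminus I_{\psi'}$ and $I_{\psi'}\setminus I_\psi$ and fix the rest at $1$; the result contradicts Lemma 5.6.

Hence the sets $\psi^{-1}(1)\subset Q$ also form a chain. Since they separate the states, they are exactly the proper nonempty upper sets of a linear order on $Q$. Applying (ii) to $\psi X$ for each test $\psi$, we obtain:

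(∗) In any probe $X$, a point between two points of colour at least $r$ has colour at least $r$.

Let $D_l(r)$ be the diameter of the set of points of $X_l$ of colour at least $r$. By (∗) and fullness, $D_l$ is strictly decreasing.

Suppose that $f_a(\mathbf r)>f_a(\mathbf r')$. Let $S$ be the set of states at least $f_a(\mathbf r)$, and let $\psi$ be a test with $S=\psi^{-1}(1)$. The context $\psi\,a(C,\dots,C)$, with disjoint copies of $C$, induces a conjunction. Therefore $f_a^{-1}(S)$ is a Cartesian product $\prod_jS_j$. Each $S_j$ is the preimage of $1$ under a one-variable context with values in $U$, so it is an upper set. Choose $i$ with $r'_i\notin S_i$. Then $r'_i<r_i$.

Consider the probe $a(X_1,\dots,X_{n_a})$ and the weighted sums $\sum_jw_jX_j[s]$ at its root. Let $[c_j,d_j]$ be the convex hull of the numbers $w_jz$, where $z$ ranges over the points of $X_j$ of colour at least $r_j$. Its length is $|w_j|D_j(r_j)$. The sums $\sum c_j$ and $\sum d_j$ are attained and give colours in $S$. By (∗), so does every attained sum between them.

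Now take a point $z$ of $X_i$ of colour $r'_i$. The two sums

$$w_iz+\sum_{j\ne i}c_j\qquad\text{and}\qquad w_iz+\sum_{j\ne i}d_j$$

give colours outside $S$. If $w_iz\ge c_i$, the first must exceed $\sum d_j$. If $w_iz<c_i$, the second must be below $\sum c_j$. So one of $w_iz-c_i$ and $d_i-w_iz$ exceeds $\sum_j(d_j-c_j)$. Both are at most $|w_i|D_i(r'_i)$, and therefore

$$\sum_j|w_j|D_j(r'_j)\ \ge\ |w_i|D_i(r'_i)\ >\ \sum_j|w_j|D_j(r_j).$$

The same holds for every cyclic shift of the probes. Summing over the shifts gives eqn (3) with the weights $|w_j|$ and the strictly increasing scale $e=-(D_1+\dots+D_n)$. □

## 6. COMPUTATIONAL POWER OF STEP UNITS, NEURAL TREES AND SIGMOIDS

A two-state FRA evaluates Boolean formulas whose gates are the functions $f_a$. For these automata the standard models all coincide.

COROLLARY 6.1. *Let $Q=\{0,1\}$ and $F=\{1\}$. A cascade simulates $A$ if and only if there are weights $w_j$, common to all symbols, and thresholds $\theta_a$ such that*

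$$f_a(\mathbf r)=1\iff\sum_{j\le n_a}w_jr_j\ge\theta_a.\tag{5}$$

*In this case one step neuron suffices, and so does one logistic neuron. The condition can be tested in polynomial time from the transition tables.*

*Proof.* Eqn (3) is unchanged by invertible affine changes of $e$, so for two states it is equivalent to eqn (5). The latter describes a step neuron and can be tested by linear programming.

For the logistic neuron, move the thresholds so that equality never holds, and multiply all weights and thresholds by a large constant. For a small fixed $\eta$, inputs within $\eta$ of their Boolean values then give an output within $\eta$ of its Boolean value. □

For example, one neuron evaluates formulas over {AND, OR}, over {NAND, NOR, NOT}, or over implication. No cascade evaluates formulas over {AND, NOT}, over exclusive or, or over the monotone gate $r_1r_2\vee r_3r_4$.

A smaller example has leaves $0,1$ and the gates $L(r_1,r_2)=r_1$ and $R(r_1,r_2)=r_2$. The task is to follow the pointers from the root and report the leaf reached. The two gates require $w_1>w_2$ and $w_2>w_1$, so no cascade performs it. Along any single path, however, this automaton only sets, resets or keeps a bit, which one recurrent neuron can do. The obstruction comes from branching.

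COROLLARY 6.2. *Let $A$ be primitive with $\emptyset\ne F\ne Q$. In any cascade which simulates $A$, some unit takes at least $\#Q$ values. Consequently, step cascades, NTs and single step neurons simulate the same primitive automata.*

*Proof.* As $A$ is minimal, $o(t)$ determines $h(t)$. Let $i$ be least such that $o_{\le i}(t)$ determines $h(t)$. There are two trees with distinct states $p,q$ which agree on the first $i-1$ units. Substitute them in all possible ways into a context satisfying eqn (2). The resulting trees agree on the first $i-1$ units and reach every state, so unit $i$ takes at least $\#Q$ values. For step cascades, and hence for NTs, this forces $\#Q=2$, and Corollary 6.1 applies. □

From three states on, the activation function matters.

THEOREM 6.3. *For every $m\ge3$ there is an FRA with $m$ states which one logistic neuron with positive recursive weights simulates with a margin, and which no cascade of units with fewer than $m$ output values simulates.*

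*Proof.* Let $n=m-1$ and choose $\frac12<\gamma_1=\gamma_2<\dots<\gamma_n<1$. The states are $0,\gamma_2,\dots,\gamma_n,1$, and $F=\{1\}$. There are leaf symbols $0$ and $1$. For each midpoint $\theta$ of consecutive states, a unary symbol $\tau_\theta$ returns $1$ above $\theta$ and $0$ below it.

A further symbol $g$ of rank $n$ returns $0$ if $\sum r_j<1$ and $1$ if $\sum r_j>1$. If the sum equals $1$, then exactly one argument $r_j$ is $1$ and the others are $0$, and $g$ returns $\gamma_j$. The contexts $g(\tau_\theta y_1,\dots,\tau_\theta y_n)$ show that this FRA is primitive. Corollary 6.2 gives the negative statement.

Let $\sigma$ be the logistic function and put $w_j=W+\sigma^{-1}(\gamma_j)$. Use the bias $-W$ for $g$, $-W\theta$ for $\tau_\theta$, and $-W$ and $W$ for the leaves $0$ and $1$. We claim that, for large $W$, the output is within $W^{-3}$ of the state when the state is $0$ or $1$, and within $W^{-1}$ of it otherwise.

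Assume this at the children of a node. If the node has state $0$ or $1$, the argument of $\sigma$ is $cW+O(1)$, where $c$ is nonzero, has the correct sign, and belongs to a fixed finite set. The error is then exponentially small. If the node has state $\gamma_j$, all its children have state $0$ or $1$. The argument is then $\sigma^{-1}(\gamma_j)+O(W^{-2})$, and the error is $O(W^{-2})$. The constants do not depend on the tree, so the claim follows by induction. An output threshold midway between $\gamma_n$ and $1$ completes the network. □

For $m=3$ the trees have valence two, and the theorem separates one sigmoid neuron from all step cascades and all NTs.

## 7. COMPUTATIONAL POWER ON FRONTIER LANGUAGES

Outside the primitive automata, added units can help. Let $L\subseteq\Gamma^+$ be a regular language. Consider trees with leaves in $\Gamma$ and one binary symbol, and let $T(L)$ consist of those whose frontier, read from left to right, lies in $L$. The network is thus given a word with an arbitrary bracketing.

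The minimal FRA of $T(L)$ is the syntactic semigroup $S$ of $L$, with multiplication as its transition function. The language $L$ is star-free exactly when $S$ is *aperiodic*, i.e., contains no nontrivial group (Schützenberger, 1965).

THEOREM 7.1. *If $L$ is star-free, a Cascade-Correlation network of step units accepts exactly $T(L)$. If $L$ is regular and not star-free, no architecture does so at every height.*

*Proof.* Suppose that $S$ contains a nontrivial group, and hence a cyclic group $\mathbb Z_\ell$ of prime order. If an architecture succeeded at every height, $S$ would be decodable, as in the proof of Theorem 5.1. Treating one fixed tree for each group element as a leaf, we see that $(\mathbb Z_\ell,+)$ would be decodable too.

This FRA is primitive, by the context $y_1+\dots+y_{\ell-1}$. It is not additive: the map $r\mapsto r+0$ forces $w_1>0$, and then $r\mapsto r+1$ would be a nontrivial order-preserving permutation of a finite set. This contradicts Theorem 5.2.

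Now let $S$ be aperiodic. We use two classical facts.

- If $r\in r'S^1$ and $r\,\mathcal J\,r'$, then $r\,\mathcal R\,r'$, and dually for $\mathcal L$. In an aperiodic semigroup, an element is determined by its $\mathcal R$-class and its $\mathcal L$-class (see Pin, 1986, for these relations of Green).
- The states of an aperiodic word automaton can be represented by bit vectors, possibly several for each state, so that a transition sets, resets or keeps each bit according to the letter and the earlier bits (Krohn & Rhodes, 1965).

Call a function of the nodes *available* if it can be read from the units built so far. Adding non-recursive step units makes available any function of the label and of the available values at a node and its children. Any such function can also serve as the threshold of a new unit.

Write $h(x)$ for the state at node $x$. Let $I$ be an ideal of $S$, initially $S$ itself, and suppose that the predicates $h(x)=r$ are available for all $r\notin I$. Let $J$ be a maximal $\mathcal J$-class in $I$. We make these predicates available for $r\in J$. Since $I\setminus J$ is an ideal or is empty, repeating the step proves the theorem.

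Call $x$ *low* if $h(x)\in I$. For a low node $x$, with children $x_1,x_2$ if it is not a leaf, define

$$\lambda(x)=\begin{cases}\lambda(x_1)&\text{if }x_1\text{ is low},\\ h(x_1)\lambda(x_2)&\text{if only }x_2\text{ is low},\\ h(x)&\text{if }x\text{ has no low child}.\end{cases}$$

The case distinction is available, and so are the values of $h$ that it uses. Thus $\lambda$ runs, along a selected path, the aperiodic word automaton in which $S^1$ acts on $S$ by left multiplication.

We implement each Krohn–Rhodes bit of $\lambda$ by a unit which outputs $1$ when $2o(x_1)+o(x_2)\ge\theta(x)$. The thresholds $0$ and $4$ set and reset it, and we reset it at every node which is not low. The threshold $2$ copies the left child. The threshold $1$ copies the right child when the left one is not low. Hence $\lambda$ can be made available, and so can its mirror image $\rho$.

By induction, $\lambda(x),\rho(x)\in I$ and $h(x)\in\lambda(x)S^1\cap S^1\rho(x)$. If $h(x)\in J$, the maximality of $J$ puts $\lambda(x)$ and $\rho(x)$ in $J$. Then $h(x)$ is the unique element which is $\mathcal R$-equivalent to $\lambda(x)$ and $\mathcal L$-equivalent to $\rho(x)$. We therefore have an available guess $g(x)\in S$ which is correct whenever $h(x)\notin I\setminus J$.

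Call $x$ *faulty* if $g(x)\ne g(x_1)g(x_2)$, or if $x$ is a leaf and $g(x)\ne h(x)$. One recursive unit computing a disjunction detects whether a subtree contains a faulty node. If the subtree of $x$ contains none, then $g(x)=h(x)$. Conversely, if $h(x)\in J$, no node of that subtree has its state in the ideal $I\setminus J$, so none is faulty. For $r\in J$, it follows that $h(x)=r$ exactly when $g(x)=r$ and no fault is detected. □

These automata need not be additive. Consider the four-element semigroup which records the first and last letters of a binary word. In an additive FRA, every one-variable context is monotone in the order given by $e$, so its fibres are intervals. The classes "same first letter" and "same last letter" would all have to be intervals, which is impossible. So primitivity cannot be omitted from Theorem 5.1.

## 8. CONCLUSIONS

For primitive tree automata, a cascade of any size is no stronger than one recursive neuron with a suitable monotone activation, and the automata within reach are exactly the additive ones. For two-state automata, cascades, NTs and single step neurons have the same power, so a linear program tells in advance whether growing the network can ever give an exact solution. Branching also changes the comparison between activations: one sigmoid neuron can exceed every cascade of a given output precision.

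We have not characterized the simulable FRAs outside the primitive and the associative cases. Nor have we determined which additive automata with three or more states can be simulated when all units must be logistic.
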